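\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Competing with all Markov prediction strategies\\ under deformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find how fast one can learn to compete with all Markov prediction strategies, continuous or not, when their signals are subject to deformations. The answer depends on the capacity of the signal space rather than on its entropy, and can be exponentially better than the one obtained by quantizing the signals. If $P$ is the largest number of signals that no deformation can confuse, the minimax regret over $N$ rounds is asymptotically $\frac12\sqrt{PN}$ for the absolute loss; for the log loss its largest possible value is asymptotically $\frac{P(P+1)}{4}\ln N$. For general bounded equicontinuous losses the average regret in high dimension descends a staircase. The heights of the steps depend only on the loss function, and their positions are given by the best zero-error codes for list decoding.
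\end{abstract}

\section{Introduction}

In universal prediction of individual sequences (surveyed in \cite{CBL}) nothing is assumed about the data, and a prediction strategy is judged against a benchmark class. The largest class of Markov strategies consists of all functions of the current signal, and on an infinite signal space it is in general impossible to compete with it. Vovk \cite{Vovk}, prompted by Skorokhod's topology, got round this obstacle by deforming the signal slightly. He constructed a strategy that competes with $x\mapsto D(\phi_m(x))$ for every function $D$, where $\phi_m$ is a given $m$-bit quantizer; the number of bits needed for a given precision is the metric entropy of the signal space. He asked for explicit bounds on the number of rounds required, and suggested taking the quantizers from lossy compression.

In this paper we fix the permitted deformations, leave the predictor free to use any method, and determine how long learning takes. It turns out that quantization is not the best method. The learning time is governed by packings of the signal space, that is, by error-correcting codes, and not by its coverings. In low dimension the two differ by a constant factor. When the signal encodes a long stretch of the past, the factor can be exponential in the length of the stretch. We obtain the exact leading constants for the absolute and log loss functions, and for general loss functions we obtain the whole learning curve.

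The closest earlier work is that of Montasser, Shetty and Zhivotovskiy \cite{MSZ}, whose perturbation benchmark is our benchmark in the case of binary classification. Their upper bounds are in terms of the covering number $C$ of the signal space, and for the class of all rules their method gives regret of order $\sqrt{CN}$. They also note that the problem is one of learning a partial concept class \cite{AHHM}. For the class of all rules the Littlestone dimension of this partial class is easily seen to be the packing number. Therefore the order of magnitude in our Theorem~\ref{thm:absolute} follows, up to a logarithm, from the general method of \cite{BPS}; what is new there is the exact constant and the very simple strategy attaining it. We know of no earlier counterparts of Theorems~\ref{thm:log} and~\ref{thm:general}. A hierarchy of thresholds connected with lists, as in Theorem~\ref{thm:general}, occurs in multiclass boosting \cite{Dice}, and Helly numbers occur in learning with set-valued feedback \cite{RST}. The different problem in which the predictor's own signal is deformed is studied in \cite{Ashkezari}. Further debts are acknowledged in the proofs.

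Section~\ref{sec:results} contains the definitions and the statements of the three theorems, which are then proved in Sections~\ref{sec:absolute}--\ref{sec:general}.

\section{Main results}\label{sec:results}

We use the protocol of \cite{Vovk}. There are non-empty sets $\X$ of \emph{signals}, $\Gamma$ of \emph{predictions} and $\Y$ of \emph{observations}, and a \emph{loss function} $\lambda(\gamma,y)$. Each player sees all earlier moves.

\bigskip
\noindent\textsc{Prediction protocol}\nopagebreak
\begin{tabbing}
\qquad\=\kill
FOR $n=1,2,\dots$:\\
\> Reality chooses a signal $x_n\in\X$.\\
\> Predictor chooses a prediction $\gamma_n\in\Gamma$.\\
\> Reality chooses an observation $y_n\in\Y$.\\
END FOR.
\end{tabbing}

A \emph{deformation structure} assigns to each $x\in\X$ a non-empty subset $U(x)$ of a set $\Z$; the elements of $U(x)$ are the deformations of $x$. A \emph{prediction rule} (or Markov strategy) is an arbitrary function $D:\Z\to\Gamma$. It is charged for the least favourable deformation:
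\[
  \lambda_D(x,y):=\sup_{z\in U(x)}\lambda(D(z),y).
\]
Predictor's \emph{regret} after $N$ rounds is
\[
  \sum_{n=1}^N\lambda(\gamma_n,y_n)-\inf_D\sum_{n=1}^N\lambda_D(x_n,y_n).
\]
The \emph{minimax regret} $R_N$ is the infimum over Predictor's strategies of the supremum of the regret over Reality's moves.

The benchmark of \cite{Vovk} corresponds to $U(x)=\{\phi_m(x)\}$. Our main example is the \emph{metric} structure, in which $\X$ is a subset of a metric space $\Z$ and $U(x)$ is the closed ball of radius $\delta$ centred at $x$. If the signals are distinct, the total charge to $D$ is then the supremum of the losses of $D\circ\phi$ over all maps $\phi$ moving points by at most $\delta$. This example is as general as the definition. Indeed, on the disjoint union of $\X$ and $\Z$ let the distance between $x$ and each $z\in U(x)$ be $1$, and let all other distances between distinct points be $2$. Taking $\delta=1$ only adds a private point to each $U(x)$, which changes none of the quantities that we study.

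Signals $x,x'$ are \emph{confusable}, written $x\sim x'$, if $U(x)\cap U(x')\ne\emptyset$. An \emph{$\ell$-packing} is a finite sequence of signals $x_i$, possibly with repetitions, such that no $z\in\Z$ belongs to $U(x_i)$ for more than $\ell$ indices $i$. Let $P_\ell$ be the supremum of the lengths of $\ell$-packings. The \emph{packing number} $P:=P_1$ is the largest number of pairwise non-confusable signals. For balls of radius $\delta$ in a normed space, $\log_2P$ is the $2\delta$-capacity of $\X$ in the sense of Kolmogorov and Tikhomirov \cite{KT}.

\subsection*{Absolute loss}

Let $\Y=\{0,1\}$, $\Gamma=[0,1]$ and $\lambda(\gamma,y)=|\gamma-y|$. This loss is the probability of error of a randomized guess.

\begin{theorem}\label{thm:absolute}
For every deformation structure, $R_N=N/2$ if $N\le P$. If $N\ge P$,
\[
  \max\left(\frac14\sqrt{PN},\;
  \frac12\bigl(P-3\sqrt P\bigr)\Bigl\lfloor\sqrt{N/P}\Bigr\rfloor\right)
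  \le R_N\le\frac12\sqrt{PN}.
\]
In particular, $R_N=(\frac12+o(1))\sqrt{PN}$ as $P\to\infty$ and $N/P\to\infty$.
\end{theorem}

The strategy attaining the upper bound only tests the current signal for confusability with past signals. Neither the horizon nor the size of the deformations has to be known if we give up the exact constant.

\begin{corollary}\label{cor:universal}
Let $\X$ be a subset of a metric space, and let $P(\delta)$ be its packing number for balls of radius $\delta$. There is a single prediction strategy whose regret is at most $6\sqrt{P(\delta)N}$ for all $N$ and all $\delta>0$.
\end{corollary}

Let us compare this with quantization. Suppose that Predictor sees only $\phi(x_n)$, for a fixed map $\phi$. If $\phi(x)=\phi(x')$ for some $x\not\sim x'$, Reality forces regret $N/2$ by choosing at random between $(x,0)$ and $(x',1)$. So each cell of $\phi$ must consist of pairwise confusable signals; in a normed space this means that $\phi$ carries at least as many bits as the $\delta$-entropy of $\X$. Competing with all rules $D\circ\phi$ then takes at least as many rounds as there are cells.

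For example, let $\X=\Z=\{0,1\}^d$ and allow $\delta d$ bits to be changed, where $0<\delta<1/2$ and $\delta d$ is an integer. By Kleitman's theorem \cite{Kleitman}, at least $2^{d(1-H(\delta))}$ cells are needed, $H$ being the binary entropy. On the other hand, the Elias--Bassalygo and Plotkin bounds \cite{vanLint} give
\[
  \log_2P\le d\left(1-H\left(\tfrac{1-\sqrt{1-4\delta}}{2}\right)\right)+o(d)
  \quad(\delta\le\tfrac14),
  \qquad
  P\le\frac{4\delta}{4\delta-1}\quad(\delta>\tfrac14).
\]
The gain is exponential in $d$ for every $\delta$, and for $\delta>1/4$ the regret is bounded independently of the dimension.

\subsection*{Log loss}

Now let $\Y=\{0,1\}$, $\Gamma=[0,1]$, $\lambda(\gamma,1)=-\ln\gamma$ and $\lambda(\gamma,0)=-\ln(1-\gamma)$. A regular model with $k$ parameters has regret $\frac k2\ln N+O(1)$ in this game, and so Theorem~\ref{thm:absolute} suggests the answer $\frac P2\ln N$. This is correct for finite signal spaces. In general, however, the number of parameters can be as large as $P(P+1)/2$, and no larger.

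\begin{theorem}\label{thm:log}
Let $R^*_N(P)$ be the supremum of $R_N$ over the deformation structures with packing number at most $P$. Then
\begin{align}
  R_N^*(P)&=\frac{P(P+1)}{4}\ln\frac{N}{P^4}+O(P^2)&&\text{if }N\ge P^4,\label{eq:long}\\
  R_N^*(P)&=\Theta\bigl(P^{2/3}N^{1/3}\bigr)&&\text{if }P\le N\le P^4.\label{eq:short}
\end{align}
For every structure with finite $\X$ and packing number $P$, and every $N\ge P$,
\begin{equation}\label{eq:finite}
  \frac P2\ln\frac NP-O(P)\le R_N\le\frac P2\ln\frac NP+P\ln|\X|+O(P).
\end{equation}
All implicit constants are absolute.
\end{theorem}

\subsection*{General loss functions}

In this subsection $\Gamma$ is a compact topological space, $\lambda$ is bounded, and the functions $\lambda(\cdot,y)$, $y\in\Y$, are equicontinuous. Predictor may randomize: he announces a finitely supported probability measure on $\Gamma$ and is charged the expected loss. (If $\lambda$ is convex in $\gamma$, he can announce the mean of this measure instead.)

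Call $g:\Y\to\mathbb R$ an \emph{$\ell$-superprediction} if for any $y_1,\dots,y_\ell\in\Y$ there is $\gamma\in\Gamma$ with $\lambda(\gamma,y_i)\le g(y_i)$ for all $i$. The \emph{$\ell$th defect} of the loss function is
\[
  \Delta_\ell:=\sup_{g,q}\,\inf_{\gamma\in\Gamma}\sum_yq(y)\bigl(\lambda(\gamma,y)-g(y)\bigr),
\]
where $g$ ranges over the $\ell$-superpredictions and $q$ over the finitely supported probability measures on $\Y$. The defects have nothing to do with the signals, and they decrease to $0$. We have $\Delta_2=0$ for classification with any finite number of classes, and $\Delta_{k+1}=0$ for convex losses on a convex $\Gamma\subseteq\mathbb R^k$. For the Brier loss, $\Delta_\ell=1/\ell-1/|\Y|$ when $\ell\le|\Y|$. These facts are checked in Lemma~\ref{lem:defects}.

Put $L_0:=0$, $L_1:=P_1$, and, for $\ell\ge2$,
\[
  L_\ell:=P_\ell\ln\bigl(e+e|\X|/P_\ell\bigr),
\]
the last expression being infinite when $\X$ is infinite.

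\begin{theorem}\label{thm:general}
For every deformation structure and every $\ell\ge1$,
\begin{equation}\label{eq:general-lower}
  R_N\ge\Delta_\ell N\qquad\text{whenever }N\le P_\ell.
\end{equation}
For every $\ell\ge0$ and $\epsilon>0$ there is a constant $C=C(\lambda,\ell,\epsilon)$ with the following property. For every deformation structure, Predictor has a strategy whose regret is, for all $N$, at most
\begin{equation}\label{eq:general-upper}
  (\Delta_{\ell+1}+\epsilon)N+CL_\ell.
\end{equation}
\end{theorem}

The logarithmic factor in $L_\ell$ cannot be removed, already for $\ell=2$; an example is given in Section~\ref{sec:general}. For an infinite metric space it can be replaced by the number of bits in a fine quantizer. Namely, if $\phi_m:\X\to\X$ takes $2^m$ values and moves points by at most $\eta<\delta$, the ball of radius $\delta-\eta$ about $\phi_m(x)$ lies in the ball of radius $\delta$ about $x$. Applying the theorem to the signals $\phi_m(x_n)$, we obtain (\ref{eq:general-upper}) with $(m+2)P_\ell(\delta-\eta)$ in place of $L_\ell$. So the entropy enters the learning time linearly, and only the capacity enters it exponentially.

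In high dimension the two bounds meet. The following is immediate from the theorem; we set $P_0:=1$.

\begin{corollary}\label{cor:staircase}
Consider deformation structures indexed by $d=1,2,\ldots$ with $\ln|\X|=O(d)$, and let $N=\lceil2^{rd}\rceil$. If
\[
  \limsup_{d\to\infty}\frac{\log_2P_{\ell-1}}{d}<r<\liminf_{d\to\infty}\frac{\log_2P_\ell}{d},
\]
then $R_N/N\to\Delta_\ell$ as $d\to\infty$.
\end{corollary}

Suppose that the signals are words of length $d$ and are deformed letter by letter. Then $\ell$-packings are zero-error codes for decoding with lists of size $\ell$, and $\limsup d^{-1}\log_2P_\ell$ is Shannon's zero-error capacity \cite{Shannon} for $\ell=1$ and Elias's list capacity \cite{Elias} in general. Here are two examples.

If $\X=\Z=(\mathbb Z/5\mathbb Z)^d$ and $U(x)=x+\{0,1\}^d$, classification is learnt in $5^{d/2+o(d)}$ rounds, by Lov\'asz's theorem \cite{Lovasz}. A quantizer needs at least $(5/2)^d$ cells.

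If the alphabet has three letters and each letter is replaced by one of the other two, then $P_1=1$, whereas $P_2$ grows exponentially \cite{KM}. Classification is now learnt in a time independent of $d$. But in the Brier game with three observations the average regret falls to $1/6$ and remains there for exponentially many rounds.

\section{Proof of Theorem \ref{thm:absolute}}\label{sec:absolute}

If two rounds have confusable signals and different observations, every rule is charged at least $D(z)+(1-D(z))=1$ for the two of them, $z$ being a common deformation. (This is the usual way of bounding adversarial risk from below; see \cite{BCM}.) Our strategy cancels such pairs of rounds, somewhat like the majority vote algorithm of Boyer and Moore \cite{BM}.

For the sake of Corollary~\ref{cor:universal} we describe it for any reflexive symmetric relation $\approx$ on $\X$. Write $s_n:=2y_n-1$ and $\gamma_n=(1+u_n)/2$, so that Predictor's loss is $(1-s_nu_n)/2$. Fix $\eta>0$. The strategy keeps a store of \emph{tokens} $(x,s,j)$, each consisting of a signal, a sign and a positive integer \emph{height}. The store is initially empty. Round $n$ is played as follows.
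\begin{itemize}
\item If no token has $x\approx x_n$, put $u_n:=0$, and afterwards store $(x_n,s_n,1)$.
\item Otherwise, among the tokens with $x\approx x_n$ select one, $(x,s,j)$, of the greatest height, and put $u_n:=s\min(1,\eta j)$. If $s_n=s$, store the additional token $(x_n,s_n,j+1)$. If $s_n\ne s$, delete the selected token.
\end{itemize}

\begin{lemma}\label{lem:tokens}
Suppose that $x\approx x'$ implies $x\sim x'$, and that among any $k+1$ signals some two are related by $\approx$. Then for all $N$ the regret of this strategy is at most $k/(4\eta)+\eta N/4$.
\end{lemma}

\begin{proof}
A new token is higher than all stored tokens related to it. Hence tokens of equal height have pairwise unrelated signals, and there are never more than $k$ tokens of any given height.

Let the \emph{value} of a token of height $j$ be $c_j:=\min(1,\eta(j-\frac12))$, and let $V_n$ be the total value of the store after round $n$. Then
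\[
  s_nu_n\ge V_n-V_{n-1}-\eta/2.
\]
Indeed, in the three possible cases this inequality reads $0\ge c_1-\eta/2$, $\min(1,\eta j)\ge c_{j+1}-\eta/2$, and $-\min(1,\eta j)\ge-c_j-\eta/2$. So Predictor's total loss is at most $(N-V_N+\eta N/2)/2$.

Pair each round on which a token is deleted with the round on which that token was stored. If $T$ tokens remain after round $N$, there are $(N-T)/2$ disjoint pairs, and every rule is charged at least $(N-T)/2$. The regret is therefore at most $(T-V_N)/2+\eta N/4$. Finally,
\[
  T-V_N\le k\sum_{j=1}^\infty\bigl(1-\eta(j-\tfrac12)\bigr)^+
  \le k\int_0^\infty(1-\eta t)^+\,\mathrm dt=\frac{k}{2\eta},
\]
where the second inequality holds because the integrand is convex.
\end{proof}

Taking $\approx$ to be $\sim$, $k:=P$ and $\eta:=\sqrt{P/N}$ gives $R_N\le\frac12\sqrt{PN}$. Always predicting $1/2$ gives $R_N\le N/2$.

For the lower bounds Reality uses only pairwise non-confusable signals and generates the observations by tossing a fair coin. Let $S_i$ be the sum of the $s_n$ over the rounds on which the $i$th signal is used. Predictor's expected loss is $N/2$, and the best rule loses $(N-\sum_i|S_i|)/2$. Hence
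\[
  R_N\ge\frac12\,\E\sum_i|S_i|.
\]
If $N\le P$, using $N$ different signals gives $R_N\ge N/2$. If $N\ge P$, Reality can use each of $P$ signals at least $N/(2P)$ times. A sum of $n$ random signs has mean absolute value at least $\sqrt{n/2}$ (Khinchine's inequality), and so $R_N\ge\frac14\sqrt{PN}$.

For the remaining bound put $h:=\lfloor\sqrt{N/P}\rfloor$. Reality uses the first signal until its sum reaches $\pm h$, then the second, and so on; she keeps the $P$th signal to the end. Let $J$ be the number of signals whose sums have reached $\pm h$ by round $N$. The absolute value of the last sum is a submartingale, so $\E\sum_i|S_i|\ge h\,\E J$. The times needed to reach $\pm h$ are independent, with mean $h^2$ and variance $\frac23h^2(h^2-1)\le h^4$. The event $P-J>u$ means that the first $P-u$ of them add up to more than $N\ge Ph^2$. By Chebyshev's inequality its probability is at most $P/u^2$ for $u\ge1$. Thus
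\[
  \E(P-J)\le1+\int_0^\infty\min(1,P/u^2)\,\mathrm du\le3\sqrt P,
\]
which completes the proof of the theorem.

\begin{proof}[Proof of Corollary \ref{cor:universal}]
For $k=1,2,\ldots$ let $x\approx_kx'$ mean that $x$ and $x'$ are confusable for every $\delta>0$ with $P(\delta)\le k$. There are no $k+1$ pairwise unrelated signals: each pair would be non-confusable for some such $\delta$, and all pairs for the smallest of these finitely many $\delta$.

Let the $k$th expert run the strategy for $\approx_k$ afresh on successive periods of lengths $2^i$, $i=0,1,\ldots$, with $\eta=\sqrt{k/2^i}$. If $P(\delta)\le k$, Lemma~\ref{lem:tokens} bounds his regret by $\frac12\sum_{2^i\le N}\sqrt{k2^i}\le2\sqrt{kN}$.

For a convex loss with values in $[0,1]$, the Weak Aggregating Algorithm with prior weights $w_k$ loses at most $(e+\ln(1/w_k))\sqrt N$ more than the $k$th expert, for all $k$ and $N$ (\cite{KV}; \cite{Vovk}, Lemma~2). For $w_k:=1/(k(k+1))$ this is at most $4\sqrt{kN}$. It remains to take $k:=P(\delta)$.
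\end{proof}

\begin{remark}
The bound $\frac12\sqrt{PN}$ holds for any $\Y$ and any loss that is convex and $1$-Lipschitz in $\gamma\in[0,1]$. Run the strategy on a random subsequence of the rounds, and let $\gamma_n$ be the expectation of its prediction for $x_n$. If $a_n\in[-1,1]$ is a subgradient of $\lambda(\cdot,y_n)$ at $\gamma_n$, include round $n$ with probability $|a_n|$, with the observation $y'_n:=1$ if $a_n<0$ and $y_n':=0$ otherwise. For all $t\in[0,1]$ we have $\lambda(\gamma_n,y_n)-\lambda(t,y_n)\le|a_n|(|\gamma_n-y_n'|-|t-y_n'|)$. So the regret is at most the expected regret on the subsequence.
\end{remark}

\section{Proof of Theorem \ref{thm:log}}\label{sec:log}

Given Reality's moves, call $(t_1,\dots,t_N)\in[0,1]^N$ \emph{admissible} if $t_i\le t_j$ whenever $y_i=1$, $y_j=0$ and $x_i\sim x_j$. Then
\begin{equation}\label{eq:admissible}
  \inf_D\sum_{n=1}^N\lambda_D(x_n,y_n)=\inf_{t\text{ admissible}}\sum_{n=1}^N\lambda(t_n,y_n).
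\end{equation}
Indeed, given $D$, let $t_n$ be the infimum of $D$ over $U(x_n)$ if $y_n=1$ and its supremum if $y_n=0$; this $t$ is admissible and has the same loss. Given an admissible $t$, the rule $D(z):=\max\{t_i: y_i=1,\ z\in U(x_i)\}$, with $\max\emptyset:=0$, is charged at most $\lambda(t_n,y_n)$ on each round $n$.

\subsection*{Upper bounds}

Fix an integer $J\ge1$ and put $K:=2J-1$. Let $v_1<\dots<v_K$ be the grid formed by the numbers $k^2/(2J^2)$ and $1-k^2/(2J^2)$, $k=1,\dots,J$.

\begin{lemma}\label{lem:rounding}
Restricting the $t_n$ to the grid increases the right-hand side of (\ref{eq:admissible}) by at most $4N/J^2$.
\end{lemma}

\begin{proof}
Non-decreasing maps preserve admissibility. It is therefore enough to find a random non-decreasing map $\rho$ from $[0,1]$ to the grid such that $\E\lambda(\rho(t),y)\le\lambda(t,y)+4/J^2$ for all $t$ and $y$. We define it on $[0,1/2]$ and extend it by $\rho(1-t):=1-\rho(t)$.

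For $t\le v_1$ put $\rho(t):=v_1$. The loss for $y=1$ does not increase, and $\lambda(v_1,0)\le2v_1=1/J^2$.

Let $\xi$ be uniform on $(0,1)$. For $t=v_k^{1-a}v_{k+1}^a$, where $1\le k<J$ and $a\in[0,1]$, put $\rho(t):=v_{k+1}$ if $\xi<a$ and $\rho(t):=v_k$ otherwise. The expected loss for $y=1$ is unchanged. For $y=0$ the increase is the error of linear interpolation of $f(u):=-\ln(1-e^u)$ on $[\ln v_k,\ln v_{k+1}]$. On this interval $f''(u)=e^u/(1-e^u)^2\le4v_{k+1}$, and the length of the interval is at most $2/k$. So the error is at most $\frac18\cdot4v_{k+1}\cdot4/k^2\le4/J^2$.
\end{proof}

The main step removes the noise from the problem. A Bernoulli observation with parameter $t$ is the exact answer to the question whether a uniformly distributed threshold is below $t$. We first solve the problem in which the thresholds are visible, and then average over them.

A \emph{transcript} is a finite sequence of triples $(x_n,k_n,y_n)$, where $k_n\in\{0,\dots,K\}$ is called the \emph{level} of round $n$. It is \emph{consistent} if
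\begin{itemize}
\item $y_n=1$ whenever $k_n=0$, and $y_n=0$ whenever $k_n=K$;
\item $k_i<k_j$ whenever $y_i=1$, $y_j=0$ and $x_i\sim x_j$.
\end{itemize}
A \emph{forecaster} announces a probability distribution for $y_n$ after seeing the earlier triples and $(x_n,k_n)$. It has \emph{cost} $M$ if its total log loss on every consistent transcript is at most $M$.

\begin{lemma}\label{lem:reduction}
If there is a forecaster of cost $M$, then $R_N\le M+4N/J^2$.
\end{lemma}

\begin{proof}
Put $v_0:=0$ and $v_{K+1}:=1$. Let $k_1,k_2,\ldots$ be independent with $\Prob(k_n=k)=v_{k+1}-v_k$. Let $Q(y_1,\dots,y_n)$ be the expectation, over the levels, of the product of the probabilities that the forecaster assigns to $y_1,\dots,y_n$. It involves only the signals $x_1,\dots,x_n$, and its sum over $y_n$ is $Q(y_1,\dots,y_{n-1})$. So Predictor can play $\gamma_n:=Q(y_1,\dots,y_{n-1},1)/Q(y_1,\dots,y_{n-1})$, and his total loss is then $-\ln Q(y_1,\dots,y_N)$.

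Let $t_n=v_{r_n}$, $1\le r_n\le K$, be admissible. Consider the event that $k_n<r_n$ for all $n$ with $y_n=1$ and $k_n\ge r_n$ for all $n$ with $y_n=0$. Its probability is $\exp(-\sum_n\lambda(t_n,y_n))$. On this event the transcript is consistent: the first condition is clear, and in the second $k_i<r_i\le r_j\le k_j$. Hence
\[
  Q(y_1,\dots,y_N)\ge\exp\Bigl(-M-\sum_{n=1}^N\lambda(t_n,y_n)\Bigr).
\]
In particular, $Q$ is always positive. Now apply Lemma~\ref{lem:rounding}.
\end{proof}

Put $\nu:=P(P+1)/2$.

\begin{lemma}\label{lem:forecasters}
If the packing number is at most $P$, there are forecasters of costs
\[
  \textup{(a)}\ PK\ln2,\qquad
  \textup{(b)}\ \nu\ln(1+2K/P)+\nu,\qquad
  \textup{(c)}\ P\ln(K|\X|).
\]
\end{lemma}

\begin{proof}
Call round $n$ \emph{open} if both values of $y_n$ would leave the transcript consistent. On any other round the forecaster gives probability $1$ to the consistent value, if there is one; so only open rounds contribute to the cost. If round $n$ is open, then $0<k_n<K$ and, for $m<n$,
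\begin{equation}\label{eq:open}
  (y_m=1\text{ and }k_m\ge k_n)\ \text{ or }\ (y_m=0\text{ and }k_m\le k_n)
  \quad\Longrightarrow\quad x_m\not\sim x_n.
\end{equation}

(a) By (\ref{eq:open}), open rounds of the same level have pairwise non-confusable signals. So there are at most $PK$ open rounds, and the forecaster can announce $1/2$ on each of them.

(b) We label the open rounds by pairs of integers, as in the well-known proof of the Erd\H os--Szekeres theorem; the bookkeeping is that of patience sorting \cite{AD}. A \emph{$1$-chain} is a subsequence of the open rounds played so far with observations $1$ and non-increasing levels. A \emph{$0$-chain} is such a subsequence with observations $0$ and non-decreasing levels. Let $p_i$ be the largest final level of a $1$-chain of length $i$, or $0$ if there is none. Let $q_j$ be the smallest final level of a $0$-chain of length $j$, or $K$ if there is none. As the game proceeds, $p_i$ never decreases and $q_j$ never increases.

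The \emph{label} of an open round $n$ is $(i,j)$, where $i$ is the least positive integer with $p_i<k_n$ and $j$ the least with $q_j>k_n$, the values being those before the round. There are then a $1$-chain of length $i-1$ with all levels at least $k_n$, and a $0$-chain of length $j-1$ with all levels at most $k_n$. The signals of these two chains and $x_n$ are pairwise non-confusable. For pairs within a chain, and for pairs involving $x_n$, this follows from (\ref{eq:open}); for pairs from different chains it follows from consistency. Hence $i+j-1\le P$, and at most $\nu$ labels occur.

Fix $\theta\in(0,1)$. On an open round with label $(i,j)$ the forecaster gives $y_n=1$ the probability
\[
  \frac{\theta^{k_n}-\theta^{q_j}}{\theta^{p_i}-\theta^{q_j}}.
\]
Write $[p,q]$ and $[p',q']$ for the interval $[p_i,q_j]$ before and after the round. Then $[p',q']=[k_n,q]$ if $y_n=1$ and $[p',q']=[p,k_n]$ if $y_n=0$. In both cases the observation gets the probability
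\[
  \theta^{\,p'-p}\,\frac{1-\theta^{\,q'-p'}}{1-\theta^{\,q-p}}.
\]
For the rounds with a given label the intervals are nested and have length at least $1$, and so the product of the fractions telescopes to at least $1-\theta$. For each $i\le P$ the exponents $p'-p$ add up to at most $K$. The cost is therefore at most $\nu\ln\frac1{1-\theta}+PK\ln\frac1\theta$. For $\theta:=PK/(PK+\nu)$ this does not exceed $\nu\ln(1+PK/\nu)+\nu$, and $PK/\nu\le2K/P$.

(c) Here $\X$ is finite. Following \cite{AHHM}, we count shattered sets. A transcript $T$ \emph{shatters} a set $S\subseteq\X\times\{1,\dots,K-1\}$ if appending the elements of $S$ to $T$, with arbitrary observations, always gives a consistent transcript. Let $s(T)$ be the number of such sets. It is at least $1$ for consistent $T$, and it does not increase when $T$ is extended.

If $(x,k)$ and $(x',k')$ are distinct elements of a shattered set and $k\ge k'$, giving them the observations $1$ and $0$ shows that $x\not\sim x'$. So shattered sets have at most $P$ elements, and $s\le(K|\X|)^P$ at the start.

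On an open round let $T_0$ and $T_1$ be the two possible extensions of $T$. A set shattered by $T_0$ or by $T_1$ is shattered by $T$ and does not contain $(x_n,k_n)$. If it is shattered by both, its union with $\{(x_n,k_n)\}$ is also shattered by $T$. Thus $s(T_0)+s(T_1)\le s(T)$. The forecaster can give each $y$ probability at least $s(T_y)/s(T)$, and the product of these ratios is at least $(K|\X|)^{-P}$.
\end{proof}

The upper bounds now follow from Lemma~\ref{lem:reduction}. For (\ref{eq:long}) use (b) with $J:=\lceil\sqrt N/P\rceil$. Then $1+2K/P\le9\sqrt N/P^2$, and
\[
  R_N\le\frac\nu2\ln\frac N{P^4}+\nu\ln(9e)+4P^2.
\]
For (\ref{eq:short}) use (a) with $J:=\lceil(N/P)^{1/3}\rceil$, and for (\ref{eq:finite}) use (c) with $J:=\lceil\sqrt{N/P}\rceil$.

\subsection*{Lower bounds}

We use Shtarkov's argument \cite{Shtarkov} (for its version with signals see \cite{LAR}). Suppose that Reality chooses $x_n$ as a function of $y_1,\dots,y_{n-1}$. For any strategy of Predictor the numbers $\exp(-\sum_n\lambda(\gamma_n,y_n))$ sum to $1$ over $y\in\{0,1\}^N$. By (\ref{eq:admissible}),
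\begin{equation}\label{eq:shtarkov}
  R_N\ge\ln\sum_{y\in\{0,1\}^N}\ \sup_{t\text{ admissible}}\exp\Bigl(-\sum_{n=1}^N\lambda(t_n,y_n)\Bigr).
\end{equation}
We also need the following estimate: if $I\subseteq[0,1]$ is a closed interval of length $1/A$, then
\begin{equation}\label{eq:block}
  \sum_{k=0}^n\binom nk\max_{t\in I}t^k(1-t)^{n-k}\ge\frac{\sqrt n}{3A}.
\end{equation}
The sum is at least $1$, so we may assume $n\ge A$. Then $k/n\in I$ for at least $n/(2A)$ values of $k$. Each of them contributes $\binom nk(k/n)^k(1-k/n)^{n-k}\ge1/\sqrt{2n}$ (\cite{CT}, Lemma~17.5.1), and (\ref{eq:block}) follows.

For any structure with packing number $P\le N$, Reality can divide the rounds into $P$ blocks of length at least $N/(2P)$ and use one signal of a packing on each block. All $t$ that are constant on the blocks are admissible. So (\ref{eq:shtarkov}) and (\ref{eq:block}) with $A=1$ give $R_N\ge\frac P2\ln\frac N{18P}$, which is the lower bound in (\ref{eq:finite}). For $A=1$ the sum in (\ref{eq:block}) is also at least $2$, and so $R_N\ge P\ln2$. This proves the lower bound in (\ref{eq:short}) when $N<64P$.

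To get more than $P$ free parameters we use a triangular array; similar arrays appear in the problem of unimodal subsequences \cite{Chung}. Let $\mathcal B$ be a non-empty set of at most $N$ pairs $(a,b)$ of non-negative integers with $a+b<P$. Call $a-b$ the \emph{rank} of the pair, and let $A$ be the number of different ranks in $\mathcal B$. Divide the rounds into consecutive blocks of length at least $N/(2|\mathcal B|)$, indexed by the pairs of $\mathcal B$ in non-decreasing order of $a+b$.

The signals are the binary strings of length less than $N$. A string of length $n-1$ inherits the block and the rank of round $n$. Two strings from different blocks, the shorter one $u$ and the longer one $w$, are \emph{separated} if
\begin{itemize}
\item $w$ begins with $u1$ and $\operatorname{rank}u\ge\operatorname{rank}w$, or
\item $w$ begins with $u0$ and $\operatorname{rank}u\le\operatorname{rank}w$.
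\end{itemize}
Let $\Z$ consist of the singletons and the non-separated pairs, and let $U(x):=\{z\in\Z:x\in z\}$. Two signals are then confusable exactly when they are not separated.

The packing number of this structure is at most $P$. Indeed, in a set of pairwise separated strings all are prefixes of the longest one, $w$; let its block be $(a^*,b^*)$. List, in order of length, the members that are followed by $1$ in $w$, and then $w$ itself. Along this list $a+b$ does not decrease, $a-b$ does not increase, and the block changes at each step. So $b$ strictly increases, and at most $b^*$ members are followed by $1$. In the same way at most $a^*$ members are followed by $0$. The set therefore has at most $a^*+b^*+1\le P$ members.

Reality plays $x_n:=y_1\ldots y_{n-1}$. Divide $[0,1]$ into $A$ equal closed intervals and assign them to the ranks in increasing order. Let $t$ be constant on each block, with a value in the interval assigned to the block's rank. Then $t$ is admissible. To see this, let $y_i=1$, $y_j=0$ and $t_i>t_j$. Rounds $i$ and $j$ then lie in different blocks and $\operatorname{rank}x_i\ge\operatorname{rank}x_j$, so that $x_i$ and $x_j$ are separated, whichever of them comes first. Restricted to these $t$, the sum in (\ref{eq:shtarkov}) factorizes over the blocks, and (\ref{eq:block}) gives
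\[
  R_N\ge\frac{|\mathcal B|}{2}\ln\frac{N}{18\,|\mathcal B|\,A^2}.
\]

If $N\ge P^4$, let $\mathcal B$ contain all the pairs. Then $|\mathcal B|=\nu\le P^2$ and $A<2P$, so $R_N\ge\frac\nu2\ln\frac{N}{72P^4}$. This proves (\ref{eq:long}).

If $64P\le N\le P^4$, put $A:=\lfloor\frac14(N/P)^{1/3}\rfloor\le P/4$ and take the pairs of ranks $0,\dots,A-1$. There are $\lceil(P-r)/2\rceil$ pairs of rank $r$, so $PA/4\le|\mathcal B|\le PA$. The logarithm is at least $\ln(64/18)>1$, and $R_N\ge PA/8$. This proves (\ref{eq:short}).

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}

Let $x_1,\dots,x_N$ be an $\ell$-packing, $g$ an $\ell$-superprediction, and $q$ a finitely supported probability measure on $\Y$. Reality plays these signals and draws the observations independently from $q$. Each $z\in\Z$ belongs to $U(x_n)$ for at most $\ell$ rounds $n$. Once the observations are known, we can therefore choose $D(z)$ with $\lambda(D(z),y_n)\le g(y_n)$ on all these rounds. The resulting rule has $\lambda_D(x_n,y_n)\le g(y_n)$ for every $n$. Predictor's expected loss on each round is at least $\inf_\gamma\sum_yq(y)\lambda(\gamma,y)$. Taking the supremum over $g$ and $q$ gives (\ref{eq:general-lower}).

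For the upper bound we may assume that $0\le\lambda\le1$, that $1/\epsilon\ge2$ is an integer, and that $L_\ell<\infty$. By the Arzel\`a--Ascoli theorem there are a finite $\Y_0\subseteq\Y$ and a map $y\mapsto\tilde y\in\Y_0$ such that
\begin{equation}\label{eq:net}
  |\lambda(\gamma,y)-\lambda(\gamma,\tilde y)|\le\epsilon
  \qquad\text{for all $\gamma$ and $y$}.
\end{equation}
A \emph{claim} is an element $(y,t)$ of the finite set $\mathcal T:=\Y_0\times\{0,\epsilon,2\epsilon,\dots,1\}$. It is \emph{true for $D$ at $x$} if $\lambda_D(x,y)\le t$. A \emph{conflict} is a set $\sigma$ of at most $\ell+1$ claims such that no $\gamma$ satisfies $\lambda(\gamma,y)\le t$ for all $(y,t)\in\sigma$. If $\{\tau_1,\dots,\tau_h\}$ is a conflict and each $\tau_i$ is true for $D$ at a signal $x^i$, then
\begin{equation}\label{eq:conflict}
  U(x^1)\cap\dots\cap U(x^h)=\emptyset,
\end{equation}
since the value of $D$ at a common point would satisfy all the claims.

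An \emph{eliminator} for a conflict $\sigma$ is a procedure that, when shown a signal, rejects one claim of $\sigma$. It may then be \emph{corrected}, that is, told that the rejected claim is true at this signal. Its state changes only when it is corrected. (In the language of \cite{List}, it is a list learner with lists of size $|\sigma|-1$.)

\begin{lemma}\label{lem:eliminator}
Each conflict has an eliminator that receives at most $\ell(\ell+1)L_\ell$ corrections, provided that all of them are true for one and the same rule.
\end{lemma}

\begin{proof}
Let $h:=|\sigma|$. If $h=1$, the only claim is never true.

Let $h=2$. If the current signal is confusable with a signal at which one claim has been confirmed by a correction, reject the other claim; by (\ref{eq:conflict}) no correction can follow. Otherwise reject either claim. The corrected signals are pairwise non-confusable, and so there are at most $P_1\le L_\ell$ corrections.

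Let $h\ge3$, so that $\ell\ge2$ and $\X$ is finite. Let $W$ be the set of signals at which corrections have been received, and $\mathcal D$ the set of rules for which all those corrections are true. At a signal $x\in W$ reject a claim that has not yet been confirmed at $x$. By (\ref{eq:conflict}) at most $h-1$ claims can be true at one signal. So such a claim exists, and each signal is responsible for at most $h-1$ corrections.

For $x\notin W$ we use an $h$-ary version of the counting argument of \cite{AHHM}. Say that $\mathcal D$ \emph{shatters} $S\subseteq\X$ if for every map $c:S\to\sigma$ there is $D\in\mathcal D$ for which $c(x')$ is true at $x'$ for all $x'\in S$. Let $s(\mathcal D,W)$ be the number of shattered subsets of $\X\setminus W$. Let $\mathcal D_\tau$ consist of the $D\in\mathcal D$ for which $\tau$ is true at $x$. Then
\[
  \sum_{\tau\in\sigma}s(\mathcal D_\tau,W\cup\{x\})\le(h-1)\,s(\mathcal D,W).
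\]
Indeed, a set $S$ counted on the left is shattered by $\mathcal D$, and so contributes $h-1$ on the right. It is counted at most $h-1$ times unless all the $\mathcal D_\tau$ shatter it. In that case it is counted $h$ times, but $S\cup\{x\}$ contributes another $h-1$ on the right.

The eliminator rejects the claim $\tau$ with the smallest term on the left. A correction at a new signal then multiplies $s$ by at most $1-1/h$. Other corrections do not increase $s$, and $s\ge1$ as long as $\mathcal D\ne\emptyset$. By (\ref{eq:conflict}) a shattered set is an $(h-1)$-packing, so it has at most $P_\ell$ elements. Initially, therefore,
\[
  s\le\sum_{i\le P_\ell}\binom{|\X|}{i}\le\binom{|\X|+P_\ell}{P_\ell}\le e^{L_\ell}.
\]
Hence $|W|\le hL_\ell$, and there are at most $h(h-1)L_\ell$ corrections.
\end{proof}

If the corrections are not all true for one rule, we let the eliminator reject an arbitrary claim. Predictor does not know which corrections to make, and so, as in \cite{BPS}, he employs experts that guess them.

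There is one expert for each sequence $\omega\in(\mathcal T\cup\{*\})^\infty$, and he has his own eliminator for each conflict. On round $n$ he shows $x_n$ to all of them. The claims that none of them rejects contain no conflict. Let $g(y)$ be the least $t$ for which $(y,t)$ is such a claim, and put $g(y):=1$ if there is no such $t$ (in particular, if $y\notin\Y_0$). Then $g$ is an $(\ell+1)$-superprediction. By the definition of $\Delta_{\ell+1}$ and the minimax theorem ($\Y_0$ is finite), there is a finitely supported randomized prediction $\pi$ with
\[
  \lambda(\pi,y)\le g(y)+\Delta_{\ell+1}+\epsilon\qquad\text{for all }y\in\Y_0.
\]
The expert announces $\pi$. Afterwards, if $\omega_n$ is a claim, he corrects those eliminators that have rejected it.

Fix a rule $D$ and Reality's moves. Let $t_n$ be $\lambda_D(x_n,\tilde y_n)$ rounded up to a multiple of $\epsilon$, so that the claim $\tau_n:=(\tilde y_n,t_n)$ is true for $D$ at $x_n$. Define $\omega$ recursively: $\omega_n:=\tau_n$ if $\tau_n$ is rejected on round $n$, and $\omega_n:=*$ otherwise. By Lemma~\ref{lem:eliminator}, the number $B$ of rounds with $\omega_n\ne*$ is at most $2^{|\mathcal T|}\ell(\ell+1)L_\ell$. On every other round $g(\tilde y_n)\le t_n$, and by (\ref{eq:net}) the expert's loss is at most
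\[
  t_n+\Delta_{\ell+1}+2\epsilon\le\lambda_D(x_n,y_n)+\Delta_{\ell+1}+4\epsilon.
\]

Predictor mixes the experts by exponential weighting with learning rate $\epsilon$. Under the prior the $\omega_n$ are independent, equal to $*$ with probability $1-\epsilon^2$ and to each claim with probability $\epsilon^2/|\mathcal T|$. An expert's prediction on round $n$ depends on $\omega$ only through $\omega_1,\dots,\omega_{n-1}$, so the mixtures are finite. By the standard bound (\cite{CBL}, proof of Theorem~2.2), Predictor's loss over $N$ rounds exceeds that of the expert $\omega$ by at most
\[
  \frac1\epsilon\ln\frac1{\Prob(\omega_1,\dots,\omega_N)}+\frac{\epsilon N}8
  \le\frac B\epsilon\ln\frac{|\mathcal T|}{\epsilon^2}+2\epsilon N+\frac{\epsilon N}8.
\]
His regret is therefore at most $(\Delta_{\ell+1}+7\epsilon)N+B\bigl(1+\epsilon^{-1}\ln(|\mathcal T|/\epsilon^2)\bigr)$. Since $\epsilon$ can be arbitrarily small, this proves (\ref{eq:general-upper}).

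\begin{remark}
The following example, in the spirit of the tree constructions in \cite{HMST}, shows that $L_2$ has the right order. Let $|\Y|=3$, and let $\X$ consist of $k$ copies of the tree of words over $\Y$ of length less than $m$. Three words $u,v,w$ in one copy form a \emph{bad triple} if $u$ is a proper prefix of $v$, $v$ is a proper prefix of $w$, and $u$ and $v$ are followed in $w$ by different letters. Let $\Z$ consist of the subsets of single copies that contain no bad triple, and let $U(x):=\{z:x\in z\}$.

Any three members of a $2$-packing that lie in one copy form a bad triple, so there are at most four members in each copy. Thus $2k\le P_2\le4k$ and $L_2=\Theta(km)$. Let Reality descend each tree in turn, following the observations, which she draws independently from $q$. Three rounds in one tree with three different observations give a bad triple. Hence the rounds with $z\in U(x_n)$ show at most two different observations, and the proof of (\ref{eq:general-lower}) gives $R_N\ge\Delta_2N$ for all $N\le km$.
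\end{remark}

It remains to check the facts about the defects that were stated in Section~\ref{sec:results}.

\begin{lemma}\label{lem:defects}
We have $\Delta_1\ge\Delta_2\ge\dots\ge0$ and $\Delta_\ell\to0$. Moreover:
\begin{itemize}
\item[\textup{(a)}] if $\Gamma=\Y$ is finite and $\lambda(\gamma,y)$ is the indicator of $\gamma\ne y$, then $\Delta_2=0$;
\item[\textup{(b)}] if $\Gamma\subseteq\mathbb R^k$ is convex and $\lambda$ is convex in $\gamma$, then $\Delta_{k+1}=0$;
\item[\textup{(c)}] if $\Y$ is finite, $\Gamma$ is the probability simplex with vertices $e_y$, and $\lambda(\gamma,y)=\|\gamma-e_y\|^2$ (the Brier loss), then $\Delta_\ell=1/\ell-1/|\Y|$ for $\ell\le|\Y|$.
\end{itemize}
\end{lemma}

\begin{proof}
Monotonicity is clear. Taking $g=\lambda(\gamma,\cdot)$ with $\gamma$ optimal for $q$ shows that $\Delta_\ell\ge0$. Next let $\ell\ge|\Y_0|$, with $\Y_0$ as in (\ref{eq:net}). Group the points $y$ of the support of $q$ according to $\tilde y$, and pick in each group a point with the least value of $g$. A prediction whose loss is at most $g$ at the picked points has loss at most $g+2\epsilon$ on the whole support. So $\Delta_\ell\le2\epsilon$.

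In (a), a $2$-superprediction is non-negative and is less than $1$ at no more than one point; so it dominates some $\lambda(\gamma,\cdot)$. Part (b) is Helly's theorem applied to the convex sets $\{\gamma:\lambda(\gamma,y)\le g(y)\}$, for $y$ in the support of $q$.

In (c) the least expected loss under $q$ is $1-\|q\|^2$. The uniform distributions on $\ell$-element sets show that the constant $1-1/\ell$ is an $\ell$-superprediction. Taking $q$ uniform gives $\Delta_\ell\ge1/\ell-1/|\Y|$.

Conversely, let $g$ be an $\ell$-superprediction. Then $\sum_yr(y)g(y)\ge1-\|r\|^2$ for every probability vector $r$ with at most $\ell$ non-zero components, and so we need only consider $q$ with more than $\ell$ non-zero components. Choose $t>0$ such that the numbers $\alpha_y:=\min(1,q(y)/t)$ sum to $\ell$; then $t\le1/\ell$. Let $S$ be a random $\ell$-element subset of $\Y$ containing each $y$ with probability $\alpha_y$. Put $r(y):=\max(q(y),t)$ for $y\in S$ and $r(y):=0$ otherwise. Then $\E r=q$. The sum $\sum_yr(y)$ is almost surely constant, and therefore equal to $1$. Consequently,
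\[
  1-\|q\|^2-\sum_yq(y)g(y)\le\E\|r\|^2-\|q\|^2
  =t^2\sum_y\alpha_y(1-\alpha_y)
  \le\frac1{\ell^2}\Bigl(\ell-\frac{\ell^2}{|\Y|}\Bigr).\qedhere
\]
\end{proof}

\section{Conclusion}

The strategy of Theorem~\ref{thm:absolute} costs no more to run than a nearest neighbour search. The strategies of Theorems~\ref{thm:log} and~\ref{thm:general} are mixtures with exponentially many components, and the constant in (\ref{eq:general-upper}) is very large. It would be useful to have efficient versions of them.

Theorem~\ref{thm:log} shows that, for binary observations, the effective number of parameters of a deformation structure lies between $P$ and $P(P+1)/2$, and that neither bound can be improved. We do not know how to compute this number for a given infinite structure, or what the analogous range is for more than two observations.

\begin{thebibliography}{99}

\bibitem{AD} D.~Aldous and P.~Diaconis. Longest increasing subsequences: from patience sorting to the Baik--Deift--Johansson theorem. \emph{Bull.\ Amer.\ Math.\ Soc.}, 36:413--432, 1999.

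\bibitem{AHHM} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. arXiv:2107.08444, 2021.

\bibitem{Ashkezari} S.~Ashkezari. Robust online learning. arXiv:2602.06775, 2026.

\bibitem{BPS} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem{BCM} A.~N. Bhagoji, D.~Cullina, and P.~Mittal. Lower bounds on adversarial robustness from optimal transport. In \emph{NeurIPS}, 2019.

\bibitem{BM} R.~S. Boyer and J~S. Moore. MJRTY: a fast majority vote algorithm. In \emph{Automated Reasoning: Essays in Honor of Woody Bledsoe}. Kluwer, 1991.

\bibitem{Dice} M.~Bressan, N.~Brukhim, N.~Cesa-Bianchi, E.~Esposito, Y.~Mansour, S.~Moran, and M.~Thiessen. Of dice and games: a theory of generalized boosting. arXiv:2412.08012, 2024.

\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

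\bibitem{Chung} F.~R.~K. Chung. On unimodal subsequences. \emph{J.\ Combin.\ Theory Ser.\ A}, 29:267--279, 1980.

\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{Elias} P.~Elias. Zero error capacity under list decoding. \emph{IEEE Trans.\ Inform.\ Theory}, 34:1070--1074, 1988.

\bibitem{HMST} S.~Hanneke, S.~Moran, H.~Schefler, and I.~Tsubari. Private list learnability vs.\ online list learnability. In \emph{COLT}, 2025.

\bibitem{KV} Y.~Kalnishkan and M.~V. Vyugin. The Weak Aggregating Algorithm and weak mixability. In \emph{COLT}, 2005.

\bibitem{Kleitman} D.~J. Kleitman. On a combinatorial conjecture of Erd\H os. \emph{J.\ Combin.\ Theory}, 1:209--214, 1966.

\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces (in Russian). \emph{Uspekhi Mat.\ Nauk}, 14(2):3--86, 1959.

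\bibitem{KM} J.~K\"orner and K.~Marton. New bounds for perfect hashing via information theory. \emph{European J.\ Combin.}, 9:523--530, 1988.

\bibitem{vanLint} J.~H. van Lint. \emph{Introduction to Coding Theory}. Springer, third edition, 1999.

\bibitem{LAR} Z.~Liu, I.~Attias, and D.~M. Roy. Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood. In \emph{NeurIPS}, 2024.

\bibitem{Lovasz} L.~Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans.\ Inform.\ Theory}, 25:1--7, 1979.

\bibitem{MSZ} O.~Montasser, A.~Shetty, and N.~Zhivotovskiy. Beyond worst-case online classification: VC-based regret bounds for relaxed benchmarks. arXiv:2504.10598, 2025.

\bibitem{List} S.~Moran, O.~Sharon, I.~Tsubari, and S.~Yosebashvili. List online classification. arXiv:2303.15383, 2023.

\bibitem{RST} V.~Raman, U.~Subedi, and A.~Tewari. Online learning with set-valued feedback. In \emph{COLT}, 2024.

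\bibitem{Shannon} C.~E. Shannon. The zero error capacity of a noisy channel. \emph{IRE Trans.\ Inform.\ Theory}, 2(3):8--19, 1956.

\bibitem{Shtarkov} Yu.~M. Shtarkov. Universal sequential coding of single messages. \emph{Problems Inform.\ Transmission}, 23:175--186, 1987.

\bibitem{Vovk} V.~Vovk. Competing with Markov prediction strategies. arXiv preprint, July 2006.

\end{thebibliography}

\end{document}
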